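# A Short Convergence Proof for the Modified Subgradient Algorithm with Sharp Lagrangian

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burachik, Iusem and Melo proved primal and dual convergence of a modified subgradient algorithm (MSG) based on the sharp Lagrangian. The problem is to minimize a lower semicontinuous function on a compact set, under finitely many continuous equality constraints. It is assumed feasible, and the subproblems are solved exactly. We derive their main theorems from one elementary lemma, obtained by sorting the constraint values into orthants. Of their conditions on the parameters, we use only nonnegativity and the lower bound on the stepsizes. Under these conditions the dual values tend to the optimal value, every primal accumulation point is optimal, and the dual sequence converges to a dual solution whenever one exists. The same lemma gives finite termination of their second algorithm when a dual solution exists.

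**Keywords.** Nonconvex optimization, nonsmooth optimization, sharp Lagrangian, modified subgradient algorithm, primal convergence.

## 1 Introduction

The sharp augmented Lagrangian [8, Chapter 11] associates a concave dual problem with a nonconvex constrained problem, and under mild assumptions the two optimal values agree. Each evaluation of the dual function produces a primal point and a supergradient. It is natural to move along the supergradients and ask whether the primal points approach a solution.

Gasimov [7] introduced MSG, which adds an extra increase of the penalty parameter, called the deflection, to the subgradient step. Burachik, Gasimov, Ismayilova and Kaya [1] showed that its primal sequence can fail to approach a solution when the stepsizes are of Polyak type. Burachik, Iusem and Melo [2] found a stepsize rule which removes this defect. Their main results are primal and dual convergence when a dual solution exists [2, Theorem 3.3], and primal convergence without that assumption when the deflection is at least a fixed fraction of the stepsize [2, Theorem 3.4].

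The hard part of the analysis in [2] is the boundedness of the dual sequence. One supposes that the penalty parameters are unbounded and expands the squared distance from the multipliers to an optimal multiplier. The upper bound on the stepsizes makes this distance eventually nonincreasing. A separate lemma then bounds the penalty parameters, which is a contradiction. Theorem 3.4 needs a different estimate, based on the deflection. The proofs also invoke the strong duality theorem [8, Theorem 11.59] and the monotonicity theorem [7, Theorem 7].

The method was extended to inexact subproblems, more general Lagrangians and infinite dimensions in [3, 4]. We do not treat those extensions. Romero, Fernández and Torres [9, Lemmas 2.2 and 2.3] apply the squared distance argument to an undeflected variant which doubles the penalty parameter at each step. Dolgopolik [5, 6] has unified much of the convergence theory of primal-dual methods. His universal theorem [6, Theorem 1] assumes that the constraint violation tends to zero, so for MSG that fact still has to be proved.

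In this paper we replace both arguments of [2] by one observation: vectors in the same orthant have a nonnegative scalar product. Hence a multiplier update made at one iteration cannot offset the accompanying penalty increase at any later iteration whose constraint value lies in the same orthant. Since there are finitely many orthants, this gives a summability lemma for the penalty increases. One application of the lemma gives asymptotic feasibility, and another gives convergence of the dual sequence when a dual solution exists.

The resulting proof needs no squared distance estimate, no case distinction on the penalty parameters, and no duality or monotonicity theorem. It also shows that the upper bound on the stepsizes and both bounds on the relative deflection can be dropped. The telescoping formula from which we start and the final passage to the limit are taken from [2]. To our knowledge, the grouping by orthants has not been used before for this method. Remark 3.2 gives the details of what is borrowed.

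Section 2 fixes the setting. Section 3 contains the algorithm, the lemma and the main result, Theorem 3.1. Section 4 deduces finite termination for the second algorithm of [2]. Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean, and $\mathbb{R}_+:=[0,\infty)$.

## 2 Preliminaries

Let $K\subset\mathbb{R}^n$ be compact, let $f:\mathbb{R}^n\to\mathbb{R}$ be lower semicontinuous (lsc), and let $h:\mathbb{R}^n\to\mathbb{R}^m$ be continuous. The primal problem is

$$\text{minimize } f(x)\quad\text{s.t.}\quad x\in K,\quad h(x)=0. \tag{P}$$

We assume that (P) has a feasible point. In [2] this is the assumption that the extended-valued primal objective is proper. The sharp Lagrangian and the dual function are

$$L(x,y,c):=f(x)-\langle y,h(x)\rangle+c\|h(x)\|,\qquad q(y,c):=\min_{x\in K}L(x,y,c),$$

and the dual problem is

$$\text{maximize } q(y,c)\quad\text{s.t.}\quad (y,c)\in\mathbb{R}^m\times\mathbb{R}_+. \tag{D}$$

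We write $M_P$ and $M_D$ for the optimal values of (P) and (D), and $D_*$ for the solution set of (D), which may be empty.

The minimum defining $q$ is attained, because $L(\cdot,y,c)$ is lsc and $K$ is compact. The function $q$ is upper semicontinuous, being an infimum of affine functions. Finally, $L(x,y,c)=f(x)$ at every feasible $x$, so

$$q(y,c)\le M_D\le M_P<\infty\qquad\text{for all }(y,c)\in\mathbb{R}^m\times\mathbb{R}_+. \tag{2.1}$$

## 3 Algorithm 1

We state the method with general nonnegative parameters.

**Step 0.** Take $(y_0,c_0)\in\mathbb{R}^m\times\mathbb{R}_+$ and put $k:=0$.

**Step 1 (Subproblem).** Let $x_k$ minimize $L(\cdot,y_k,c_k)$ over $K$. Put $h_k:=h(x_k)$ and $q_k:=q(y_k,c_k)=L(x_k,y_k,c_k)$. If $h_k=0$, stop.

**Step 2 (Dual update).** Take a stepsize $s_k\ge0$ and a deflection $\epsilon_k\ge0$, and put

$$y_{k+1}:=y_k-s_kh_k,\qquad c_{k+1}:=c_k+d_k,\qquad\text{where } d_k:=(s_k+\epsilon_k)\|h_k\|.$$

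Increase $k$ by one and return to Step 1.

If the method stops at iteration $k$, then $M_P\le f(x_k)=q_k$. By (2.1), both $x_k$ and $(y_k,c_k)$ are then optimal.

Our only further requirement on the parameters is the following.

$(\mathbf{S})$: There exist $\eta>0$ and $\hat k$ such that $s_k\ge\min\{\eta,\|h_k\|\}$ for all $k>\hat k$.

Algorithm MSG-1 of [2] is analyzed there with $\epsilon_k=\alpha_ks_k$, where $\{\alpha_k\}$ is positive and bounded, and with

$$\min\{\eta,\|h_k\|\}\le s_k\le\max\{\beta,\|h_k\|\}+\frac{2(M_D-q_k)}{\|h_k\|^2}\qquad(k>\hat k), \tag{$A_1$}$$

where $\beta\ge\eta>0$. Thus (S) is the left half of $(A_1)$.

### 3.1 Convergence results

In this subsection the method does not stop, so $h_k\ne0$ for all $k$. Define

$$u_k:=\frac{h_k}{\|h_k\|},\qquad r_k:=\frac{q_k-L(x_k,y_0,c_0)}{\|h_k\|}.$$

The following lemma does not require (S).

**Lemma 3.1** *We have $r_k\ge0$ for all $k$. If $\{r_k\}_{k\in J}$ is bounded for some set of indices $J$, then $\sum_{j\in J}d_j<\infty$.*

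**Proof.** Since $q_k=L(x_k,y_k,c_k)$, summing the updates of Step 2 gives

$$r_k=c_k-c_0-\langle y_k-y_0,u_k\rangle=\sum_{j<k}\big(d_j+s_j\langle h_j,u_k\rangle\big). \tag{3.1}$$

Every term of this sum is nonnegative, because $d_j\ge s_j\|h_j\|$ and $\|u_k\|=1$. Hence $r_k\ge0$.

For the second claim, split $J$ into finitely many parts according to the signs of the coordinates of $h_j$. It suffices to treat each infinite part $I$. For $j,k\in I$ we have $\langle h_j,u_k\rangle\ge0$. Keeping only the terms of (3.1) with $j\in I$, we get

$$\sum_{j\in I,\ j<k}d_j\le r_k\qquad\text{for all }k\in I.$$

Letting $k\to\infty$ in $I$ completes the proof. □

**Theorem 3.1** *In the setting of Section 2, suppose that the method generates an infinite sequence and that* (S) *holds. Then:*

*i) $\{h(x_k)\}$ converges to zero.*

*ii) Every accumulation point of $\{x_k\}$ solves* (P)*, and $\{q_k\}$ converges to $M_D=M_P$.*

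*iii) If $D_*\neq\emptyset$, then $\{(y_k,c_k)\}$ converges to a point of $D_*$. In particular, it is bounded.*

**Proof.** (i) Fix $\delta\in(0,\eta]$ and let $J:=\{k>\hat k:\|h_k\|\ge\delta\}$. We have $q_k\le M_P$ and $L(x_k,y_0,c_0)\ge q_0$, so $r_k\le(M_P-q_0)/\delta$ for $k\in J$. By Lemma 3.1, $\sum_{k\in J}d_k<\infty$. But (S) gives $d_k\ge\delta^2$ for $k\in J$, so $J$ is finite. Since $\delta$ can be arbitrarily small, $h_k\to0$.

(ii) Suppose that $x_{k_i}\to\bar x$. Then $\bar x\in K$, and $h(\bar x)=0$ by (i). The inequality $r_k\ge0$ says that $L(x_k,y_0,c_0)\le q_k$. Lower semicontinuity and (2.1) therefore yield

$$M_P\le f(\bar x)=L(\bar x,y_0,c_0)\le\liminf_i q_{k_i}\le\limsup_i q_{k_i}\le M_D\le M_P.$$

So $\bar x$ solves (P) and $q_{k_i}\to M_D=M_P$. As $K$ is compact, every subsequence of $\{x_k\}$ has a convergent subsequence. Hence the whole sequence $\{q_k\}$ has this limit.

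(iii) Take $(\bar y,\bar c)\in D_*$. Then $q_k\le q(\bar y,\bar c)\le L(x_k,\bar y,\bar c)$, so for all $k$

$$r_k\le\frac{L(x_k,\bar y,\bar c)-L(x_k,y_0,c_0)}{\|h_k\|}\le\bar c-c_0+\|\bar y-y_0\|. \tag{3.2}$$

By Lemma 3.1, $\sum_kd_k<\infty$. Since $\|y_{k+1}-y_k\|\le d_k=c_{k+1}-c_k$, the sequence $\{(y_k,c_k)\}$ converges to some $(\hat y,\hat c)\in\mathbb{R}^m\times\mathbb{R}_+$. Upper semicontinuity and (ii) give $q(\hat y,\hat c)\ge\lim_kq_k=M_D$. □

**Corollary 3.1** *Under the assumptions of Theorem 3.1, $D_*\ne\emptyset$ if and only if $\{(y_k,c_k)\}$ is bounded.*

**Proof.** One implication is Theorem 3.1(iii). Conversely, a bounded dual sequence has an accumulation point. This point lies in $D_*$, because $q$ is upper semicontinuous and $q_k\to M_D$. □

**Remark 3.1** Since $(A_1)$ implies (S), Theorem 3.1 contains the main results of [2] in full.

- Parts (i) and (ii) give Theorem 3.3(ii), Theorem 3.3(iv) and Theorem 3.4 of [2]. Those results assume either $D_*\ne\emptyset$ or $\inf_k\alpha_k>0$, and neither is needed here.
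- Part (iii) gives Theorem 3.3(i) and Theorem 3.3(iii) of [2]. It also gives [2, Proposition 3.1], the convergence of the whole dual sequence, which is proved there by a further argument.

Corollary 3.1 recovers the corollary of the same number in [2]. As $\epsilon_k\equiv0$ is allowed, all these conclusions also hold for the unmodified subgradient method under (S).

**Remark 3.2** The expansion (3.1) underlies [2, Lemma 3.1]. There the Cauchy–Schwarz inequality is applied to every term, which leaves only $r_k\ge\sum_{j<k}\epsilon_j\|h_j\|$. This says little when the deflections are small, and so a second argument is required. Lemma 3.1 instead retains the whole increment $d_j$ for the indices in one orthant.

The chain of inequalities in part (ii) is essentially [2, (3.13)], arranged so that strong duality is a conclusion; see also [6, Lemma 2]. The comparison with a dual solution in (3.2) is the supergradient inequality used in [2, Lemma 3.2]. The comparison between multiplier steps and penalty steps is [2, (3.2)–(3.3)], and strong convergence of the dual sequence in Hilbert space is obtained in [4]. Proving feasibility by comparison with the initial parameter, as in part (i), is standard for pure penalty methods; see [6, Theorem 3].

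**Remark 3.3** Orthants give the quickest proof of Lemma 3.1, but the lemma also follows from (3.1) in any real inner product space. Let $J$ be infinite, with $r_k\le R$ on $J$. If $\langle u_k,u_l\rangle\ge0$ for all large $k,l\in J$, the proof above applies with $I$ a tail of $J$. Otherwise there are pairs $k<l$ in $J$, with $k$ arbitrarily large, such that $\langle u_k,u_l\rangle<0$. For such a pair $\|u_k+u_l\|\le\sqrt2$, and dropping the terms with $j\ge k$ from $r_l$ gives

$$2R\ge r_k+r_l\ge\sum_{j<k}\big(2d_j+s_j\langle h_j,u_k+u_l\rangle\big)\ge(2-\sqrt2)\sum_{j<k}d_j.$$

Hence $\sum_jd_j<\infty$ in this case. This remark is not used elsewhere.

## 4 Algorithm 2

Algorithm MSG-2 of [2] is the method of Section 3 with $\bar\eta\le s_k\|h_k\|\le\bar\beta$, for fixed $\bar\beta\ge\bar\eta>0$. Its finite termination [2, Theorem 4.1] follows from the same lemma, and again the upper bound is not needed.

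**Theorem 4.1** *In the setting of Section 2, suppose that $D_*\ne\emptyset$ and that, for some $\bar\eta>0$, we have $s_k\|h_k\|\ge\bar\eta$ whenever Step 2 is executed. Then the method stops at some iteration $k$, at which $x_k$ solves* (P) *and $(y_k,c_k)$ solves* (D).

**Proof.** Suppose that the method never stops. Estimate (3.2) does not use (S), so Lemma 3.1 gives $\sum_kd_k<\infty$. This contradicts $d_k\ge\bar\eta$. Optimality at termination was checked after the statement of the method. □
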